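\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=30mm]{geometry}
\title{Semidefinite lifts with small blocks for slices spanned by rank-one matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\setcond}[2]{\left\{#1\,:\,#2\right\}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\Diag}{\operatorname{Diag}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}

\begin{document}
\maketitle

\begin{abstract}
Averkov classified the second-order cone representable slices of $\cS_+^3$ and asked which slices of the positive semidefinite cone $\cS_+^k$ can be lifted to blocks of a given size $m$. We study slices whose linear hull is spanned by rank-one matrices. Their duals are exactly the cones of sums of squares of real functions. We prove that if such a slice has any lift with blocks of size $m$, then it has a tree decomposition into blocks whose size is bounded in terms of $m$ alone. The bound is not explicit in general. For $m=2$ we obtain an exact classification for all $k$, in which the only obstructions have size three. We also show that an arbitrary slice of $\cS_+^k$ of dimension at most $2k-2$ has a lift with blocks of size $k-1$, and that $2k-2$ is best possible.
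\end{abstract}

\section{Introduction}

The cost of solving a semidefinite program depends strongly on the size of its largest block. The standard way to reduce this size is chordal decomposition, which breaks a sparse constraint into small ones arranged along a tree \cite{AHMR}. General lifts may use any number of auxiliary variables and need not follow any visible structure. Fawzi \cite{Fawzi} proved that even they cannot reduce a block of size $3$ to blocks of size $2$, and Averkov \cite{Av1} extended this to all sizes. In the other direction, Scheiderer \cite{Sch1,Sch2} found lifts with blocks of size $2$ for all closed convex semialgebraic sets in the plane and for all smooth hyperbolicity cones. In this paper we show that, for sum-of-squares constraints and their duals, a lift with small blocks exists only in the presence of a tree structure.

Let $\cS^k$ be the space of real symmetric $k\times k$ matrices and $\cS_+^k$ the cone of positive semidefinite ($=$ psd) ones. Intersecting a cone $C$ with a linear subspace gives a \emph{slice} of $C$, and linear images of slices of $C$ are said to have a \emph{$C$-lift}. The Lorentz cone $\cQ\subseteq\R^3$ is isomorphic to $\cS_+^2$. Cones with a $\cQ^n$-lift for some $n$ are \emph{second-order cone representable} ($=$ socr).

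Averkov \cite{Av2} proved that a slice of $\cS_+^3$ is socr exactly when its dimension is at most $4$ or it consists of all psd matrices orthogonal to some non-zero singular matrix. He asked for a description of the slices of $\cS_+^k$ that have an $(\cS_+^m)^n$-lift for some $n$ \cite[Problem~1]{Av2}.

We call a slice \emph{rank-one spanned} if it has the form
\[
 S(V):=\cS_+^k\cap\lin\setcond{vv^\top}{v\in V}
\]
for some $V\subseteq\R^k$. The set $V$ can always be taken finite, and $S(V)$ may have extreme rays of high rank. This class contains the psd matrices with any given graph as sparsity pattern, the psd Hankel matrices and all $5$-dimensional slices of $\cS_+^3$.

For a subspace $W\subseteq\R^k$, let $\cS(W)$ be the space of symmetric matrices with range in $W$. A sequence of subspaces $W_1,\dots,W_n$ is \emph{joined} if for every $i>1$ there is $j<i$ with
\[
 W_i\cap(W_1+\dots+W_{i-1})\subseteq W_j.
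\]
For coordinate subspaces this is the running intersection property of chordal decomposition. The \emph{width} of a slice $S$ is the least $w$ such that $S\subseteq\cS(W_1)+\dots+\cS(W_n)$ for a joined sequence of subspaces of dimension at most $w$. A slice of $\cS_+^k$ of width $w$ has an $(\cS_+^w)^k$-lift, by Proposition~\ref{chordal} below. Our main result is a converse:

\begin{thm}\label{main}
For every $m$ there is a number $w(m)$ such that, for all $k$ and $n$, every rank-one spanned slice of $\cS_+^k$ with an $(\cS_+^m)^n$-lift has width at most $w(m)$.
\end{thm}

So a family of rank-one spanned slices can be lifted to blocks of bounded size if and only if it has bounded width. For second-order cones nothing is lost in passing to a tree. In the next statement we view non-zero vectors as points of projective space.

\begin{thm}\label{socr}
For a finite set $V$ spanning $\R^k$, $k\ge2$, the following are equivalent:
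\begin{itemize}
\item[(i)] $S(V)$ is socr.
\item[(ii)] Every projection of $V$ to the projective plane from $k-3$ linearly independent elements of $V$ lies on two lines.
\item[(iii)] $V$ lies on a connected union of $k-1$ lines.
\item[(iv)] $S(V)$ has width at most $2$ and a $\cQ^{k-1}$-lift.
\end{itemize}
\end{thm}

Condition (ii) is void for $k=2$. It says that the non-socr slices of size three from \cite{Av2} account for all non-socr rank-one spanned slices. Table~\ref{ex} gives examples.

\begin{table}[htb]
\begin{center}
\begin{tabular}{llll}
\hline
\textbf{rank-one spanned slice} & \textbf{width} & \textbf{least $m$} & \textbf{source}\\
\hline
$\cS_+^k$ & $k$ & $k$ & \cite{Av1}\\
Hankel matrices in $\cS_+^k$ & $k$ & $k$ & \cite{Av1}\\
matrices in $\cS_+^3$ with $a_{11}=a_{22}$ & $2$ & $2$ & see \cite{Av2}\\
matrices in $\cS_+^k$ with all off-diagonal entries equal & $2$ & $2$ & Theorem~\ref{socr}\\
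\hline
\end{tabular}
\end{center}
\caption{\label{ex}Width and least block size $m$ of a lift, for $k\ge2$.}
\end{table}

Duality turns both theorems into statements on sums of squares.

\begin{cor}\label{sos}
Let $f_1,\dots,f_k$, $k\ge2$, be linearly independent real functions on a set $X$. Let $f=(f_1,\dots,f_k)$, and let $\Sigma$ be the cone of sums of squares of linear combinations of the $f_i$.
\begin{itemize}
\item[(a)] If $\Sigma$ has an $(\cS_+^m)^n$-lift, then $f(X)$ is covered by a joined sequence of subspaces of dimension at most $w(m)$. Conversely, such a cover with dimensions at most $w$ gives an $(\cS_+^w)^k$-lift.
\item[(b)] $\Sigma$ is socr if and only if $f(X)$ lies on a connected union of $k-1$ projective lines.
\end{itemize}
\end{cor}

We also prove one result without the rank-one hypothesis. It extends to all sizes the observation of \cite{Av2} that slices of $\cS_+^3$ of dimension at most $4$ are always socr.

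\begin{thm}\label{dim}
For $k\ge2$, every slice of $\cS_+^k$ of dimension at most $2k-2$ has an $(\cS_+^{k-1})^n$-lift for some $n$.
\end{thm}

The Hankel slice has dimension $2k-1$, so the bound is sharp.

Joined sequences are close to the linearly joined sequences of \cite{EGHP}. In \cite{BSV}, these are used to describe when non-negative quadratic forms on a variety are sums of squares. The combinatorial core of Theorem~\ref{main} is related to grid theorems. Geelen, Gerards and Whittle \cite{GGW} proved a grid theorem for matroids over a finite field. Johnson, Robertson and Seymour conjectured one for all matroids, see \cite[Conjecture~5.8]{GHMO}. We neither use nor prove that conjecture. Instead we avoid grids by allowing one operation beyond taking minors: adding a vector $v$ with $vv^\top\in S(V)$. Our argument borrows the stepwise growth of a necklace from Geelen and Joeris \cite{GJ}, the idea of working inside one highly connected matrix from \cite{GKMW}, and the digraph behind blocking sequences \cite{BCG}.

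Theorem~\ref{socr} shows that one can take $w(2)=2$. For larger $m$ our proof uses compactness and gives no explicit value.

\begin{prob}
Can $w(m)$ in Theorem~\ref{main} be chosen polynomial in $m$?
\end{prob}

\section{Proofs}

We begin with one upper and one lower bound on the block size. The first is the argument of \cite{AHMR} for general subspaces.

\begin{prop}\label{chordal}
If $W_1,\dots,W_n$ is joined, then every psd matrix in $\sum_i\cS(W_i)$ is a sum of psd matrices $A_i\in\cS(W_i)$. Hence a slice of $\cS_+^k$ of width $w$ has an $(\cS_+^w)^k$-lift.
\end{prop}
\begin{proof}
Let $A=A'+A''$ be psd, with $A'\in\sum_{i<n}\cS(W_i)$ and $A''\in\cS(W_n)$. Choose coordinates in which $W:=\sum_{i<n}W_i$ and $W_n$ are coordinate subspaces. Let $I$ index the coordinates of $W_n$ outside $W$. The columns of $A$ indexed by $I$ are those of $A''$. So symmetric Gaussian elimination on $I$ gives a psd matrix $A_n\in\cS(W_n)$ such that $A-A_n$ is psd and vanishes in these columns. Then $A''-A_n\in\cS(W\cap W_n)\subseteq\cS(W_j)$ for some $j<n$, and induction applies to $A-A_n$.

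A subspace contained in the sum of its predecessors lies in one of them and can be dropped. So we may assume $n\le k$, which gives the lift.
\end{proof}

\begin{prop}[see \cite{Av1}]\label{neigh}
Suppose a slice $S$ of $\cS_+^d$ contains $vv^\top$ for infinitely many vectors $v$, any $d$ of which are linearly independent. Then $S$ has no $(\cS_+^m)^n$-lift with $m<d$.
\end{prop}
\begin{proof}
Averkov's criterion (\cite[Theorem~2.1]{Av1}, \cite[Theorem~2.13]{Sch1}) excludes blocks of size $d-1$ if $S$ has arbitrarily large finite subsets $Z$ with the following property: every $(d-1)$-subset of $Z$ is the zero set in $Z$ of a linear function that is non-negative on $S$. Here we use the functions $A\mapsto u^\top Au$, with $u\ne0$ orthogonal to $d-1$ of the vectors.
\end{proof}

\paragraph{Configurations.}
A \emph{configuration} is a finite family $V=(v_e)_{e\in E}$ of linear forms on a finite-dimensional space $N$ over a field of characteristic $0$. Vectors in $\R^k$ are read as linear forms, so that $vv^\top$ becomes $v^2$. A \emph{reduct} of $V$ is obtained by finitely many of the following operations:
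\begin{itemize}
\item \emph{delete} a form;
\item \emph{contract} a form, that is, restrict all other forms to its kernel;
\item \emph{add} a form whose square is a linear combination of the squares of the present forms.
\end{itemize}
The first two operations give the \emph{minors} of $V$. Note that
\begin{equation}\label{line}
\text{if $v$, $v'$ and $\alpha v+\beta v'$ are present and $\alpha\beta\neq0$, then any form in $\lin\{v,v'\}$ can be added.}
\end{equation}

\begin{prop}\label{mono}
If $V$ is real and $S(V)$ has an $(\cS_+^m)^n$-lift, then so does $S(V')$ for every reduct $V'$ of $V$.
\end{prop}
\begin{proof}
Let $\Sigma(V)\subseteq\R^E$ be the convex cone generated by the points $(v_e(z)^2)_{e\in E}$, $z\in N$. We may assume that $V$ spans $\R^k$. Then $S(V)$ contains a positive definite matrix, so its dual cone in $\lin S(V)$ is the projection of $\cS_+^k$. This projection is isomorphic to $\Sigma(V)$. Lifts over products of psd cones pass to dual cones (\cite{GPT}, \cite[Proposition~1.7]{Sch1}), so we can argue with either cone. Deletion replaces $\Sigma(V)$ by a coordinate projection, and contraction of $v_e$ replaces it by the slice $x_e=0$. Addition does not change $S(V)$.
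\end{proof}

Our matroid terminology follows \cite{Oxley}. The \emph{connectivity} of a partition $(L,R)$ of a configuration is $\dim(\lin L\cap\lin R)$. The \emph{branch-width} is the least $b$ for which the elements are the leaves of a tree of maximum degree at most $3$ whose edges all induce partitions of connectivity less than $b$. A configuration is \emph{round} if it is not covered by two proper subspaces of its span. Equivalently, it has no two disjoint cocircuits. We call it \emph{$r$-thick} if its matroid, or the dual matroid, is round and has rank at least $r$. We use four known results.
\begin{itemize}
\item[(M1)] (Tutte's linking theorem \cite{Oxley}.) For disjoint $A,B\subseteq E$, there is a minor on $A\cup B$ in which the connectivity of $(A,B)$ equals the least connectivity of a partition $(L,R)$ of $E$ with $A\subseteq L$ and $B\subseteq R$.
\item[(M2)] (Tutte's wheels and whirls theorem \cite{Oxley}.) A non-empty $3$-connected matroid other than a wheel or a whirl has an element whose deletion or contraction is $3$-connected. Hence a $3$-connected matroid of rank at least $3$ has a $3$-connected minor of rank $3$.
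\item[(M3)] (Geelen, Gerards, Robertson and Whittle \cite{GGRW}.) A minor-minimal matroid of branch-width greater than $j\ge2$ has at most $6^{j+1}$ elements. Each of its partitions of connectivity $w<j-1$ has a side with at most $6^{w+1}$ elements.
\item[(M4)] (Geelen and Kabell \cite{GK}.) For every $n$, a round matroid of sufficiently large rank has as a minor the uniform matroid $U_{n,2n}$, the cycle matroid $M(K_n)$ or the bicircular matroid $B(K_n)$.
\end{itemize}

\begin{prop}\label{thick}
For every $m$ there is $r$ such that, if $V$ is real and $r$-thick, then $S(V)$ has no lift with blocks of size $m$.
\end{prop}
\begin{proof}
Let $d=\max\{m+1,4\}$. By Proposition~\ref{mono}, it suffices to find a reduct of rank $d$ to which Proposition~\ref{neigh} applies.

Say that a matroid has the \emph{pattern $K_n$} if it consists of a basis $b_1,\dots,b_n$ and, for each $i<j$, an element forming a circuit with $b_i$ and $b_j$. The matroid $M(K_{n+1})$ has this pattern. So does a minor of $B(K_{3n})$: contract two edges in each of $n$ disjoint triangles, use the resulting loops of the graph as a basis, and delete surplus edges. Fix $n$ large in terms of $d$. By (M4), one of the following cases occurs for large $r$.

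\emph{Case~1: $V$ has a minor $U_{n,2n}$.} Then it has a minor $V'$ consisting of $n$ vectors in $\R^d$, any $d$ of which are independent. The set $\setcond{v}{vv^\top\in S(V')}$ is defined by at most $d^2$ quadratic equations. By cylindrical algebraic decomposition, it is a union of connected analytic manifolds whose number is bounded in terms of $d$. One of them contains $d$ vectors of $V'$, so it lies in no hyperplane. By the identity theorem it lies in no finite union of hyperplanes. We can thus choose in it, one at a time, the vectors required in Proposition~\ref{neigh}.

\emph{Case~2: a minor has the pattern $K_n$.} Then a minor $V'$ has the pattern $K_d$. Its squares span all quadratic forms, so $S(V')=\cS_+^d$.

\emph{Case~3: the dual of a minor has the pattern $K_n$.} This minor consists of independent forms $x_e$, one for each edge of $K_n$, and a form $\sum_{e\ni i}a_{ie}x_e$ for each vertex $i$, where all $a_{ie}\ne0$. Take $d$ trees, each with $d-1$ leaves and inner vertices of degree $3$. Identify the leaves in pairs so that any two trees share one leaf. Embed the resulting graph in $K_n$ and contract $x_e$ for all other edges $e$.

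At each inner vertex, contract the vertex form. The three incident edge forms now satisfy $x''=\alpha x+\beta x'$ with $\alpha\beta\ne0$. By \eqref{line} we can add and then contract $x'-\tau x$, where $\tau\notin\{0,-\alpha/\beta\}$. Afterwards the edge forms of the $i$-th tree are non-zero multiples of one form $y_i$, and $y_1,\dots,y_d$ are independent. The forms at the shared leaves give the pattern $K_d$, and we conclude as in Case~2.
\end{proof}

The main work lies in the following statement, which we prove at the end.

\begin{prop}\label{structure}
For every $r$, each real configuration of sufficiently large branch-width has an $r$-thick reduct.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $S(V)$ have an $(\cS_+^m)^n$-lift, with $V$ finite. By Propositions~\ref{mono}, \ref{thick} and \ref{structure}, the branch-width of $V$ is at most some $b$ that depends only on $m$. Take a tree witnessing this. To an edge inducing $(L,R)$ assign the space $\lin L\cap\lin R$. For an inner node $t$, let $W_t$ be the sum of the spaces of the incident edges. For a leaf, let $W_t$ be the span of its vector. Then $\dim W_t\le3b$, and the $W_t$ cover $V$.

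For an edge inducing $(L,R)$, the spaces $W_t$ on one side lie in $\lin L$ and those on the other side lie in $\lin R$. The spaces at both ends contain $\lin L\cap\lin R$. So the $W_t$ are joined in any order in which each node after the first is adjacent to an earlier one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{socr}]
Condition (ii) says that $V$ has no round minor of rank $3$.

\emph{(i) $\Rightarrow$ (ii):} Let $V'\subseteq\R^3$ be a round minor of rank $3$. The real points of a singular conic lie on two lines, so $S(V')$ is not orthogonal to a non-zero singular matrix. Since any four points lie on two lines, this also gives $\dim S(V')\ge5$. By \cite[Theorem~1]{Av2}, $S(V')$ is not socr. By Proposition~\ref{mono}, neither is $S(V)$.

\emph{(ii) $\Rightarrow$ (iii):} We use induction on $k$. The case $k\le2$ is clear, where a point counts as a union of $0$ lines. Let $k\ge3$, and discard zero and parallel vectors. A $3$-connected matroid of rank $3$ is round, so by (M2) $V$ is not $3$-connected.

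If $V$ is disconnected, apply induction to both sides of a non-trivial partition of connectivity $0$, and join the two unions by one more line. Otherwise there is a partition $(L,R)$ with both ranks at least $2$ and $\lin L\cap\lin R=\R u$. Then $V$ is the $2$-sum of $L\cup\{u\}$ and $R\cup\{u\}$, and both parts are isomorphic to minors of $V$ \cite{Oxley}. Their ranks are less than $k$ and sum to $k+1$. Induction gives two connected unions through $u$ with $k-1$ lines in total.

\emph{(iii) $\Rightarrow$ (iv):} Order the lines so that each after the first meets an earlier one. As they span $\R^k$, each of these raises the dimension of the span by exactly one. So they form a joined sequence, and Proposition~\ref{chordal} applies.

\emph{(iv) $\Rightarrow$ (i)} is trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sos}]
Choose a finite $V\subseteq f(X)$ with $S(V)=S(f(X))$. Then $\Sigma$ is isomorphic to $\Sigma(V)$, so it has the same lifts as $S(V)$. If $S(V)\subseteq\sum_i\cS(W_i)$ for a joined sequence, then Proposition~\ref{chordal} applied to $f(x)f(x)^\top$ shows that $f(x)$ lies in some $W_i$. Now use Proposition~\ref{chordal} and Theorems~\ref{main} and~\ref{socr}.
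\end{proof}

\begin{proof}[Proof of Theorem~\ref{dim}]
Call $A\in\cS_+^k$ \emph{acute} on a non-empty finite set $Y\subseteq\R^k\setminus\{0\}$ if $(x^\top Ay)(y^\top Az)(z^\top Ax)>0$ for all $x,y,z\in Y$. Put $F_y:=\setcond{A\in\cS_+^k}{Ay=0}$. We claim that every psd matrix $A\notin\sum_{y\in Y}F_y$ is acute on $Y$.

Write $A=M^\top M$ with $M$ square. The identity matrix is not in the closed cone $\sum_yF_{My}$. So some symmetric matrix $Z$ of negative trace is psd on each space $(My)^\perp$. In particular $My\neq0$. After scaling and an orthogonal change of coordinates, $Z=\Diag(-1,\lambda_2,\dots,\lambda_k)$ with $0\le\lambda_i<1$. Write $My=(a,u)$ with $a\in\R$. Evaluating $Z$ at $(\|u\|^2,-au)\in(My)^\perp$ gives $\|u\|<|a|$. Hence the vectors $My$ have pairwise positive scalar products after sign changes. This proves the claim.

Each $F_y$ with $y\ne0$ is isomorphic to $\cS_+^{k-1}$. So if the slice $S$ has no lift of the required kind, then for every $Y$ some $A_Y\in S$ is acute on $Y$. Take the ultraproduct along an ultrafilter that contains all the sets $\setcond{Y}{y\in Y}$. We get an ordered field $\F\supseteq\R$ and a matrix $A\in\F\otimes\lin S$ whose triple products are positive for all non-zero real $x,y,z$.

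Fix $y_0\ne0$ and call $y\in\R^k$ positive if $y^\top Ay_0>0$. This is a total order on the vector space $\R^k$, and $y^\top Az>0$ for positive $y,z$. Every such order is lexicographic. So there is a positive basis $b_1,\dots,b_k$ with $b_i-tb_{i+1}$ positive for all $t\in\R$. Put $a_{ij}=b_i^\top Ab_j$. In the positive sequence $a_{11},a_{12},a_{22},a_{23},\dots,a_{kk}$, each term exceeds all real multiples of the next. These $2k-1$ elements are therefore linearly independent over $\R$, and so $\dim S\ge2k-1$.
\end{proof}

\paragraph{Infinite tableaux.}
It remains to prove Proposition~\ref{structure}. Fix $r\geq1$. Assuming the proposition fails, we construct an infinite, highly connected matrix with no $r$-thick reduct. We then find ``chains'' of arbitrarily large order in such matrices (Lemma~\ref{grow}), and show that a chain of order at least $3r$ produces an $r$-thick reduct (Lemma~\ref{bound}).

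A \emph{tableau} is a symmetric matrix $H$ over a field $\F$ of characteristic $0$, indexed by a countable set $E$ of \emph{inputs} and \emph{outputs}, with zero entries between elements of the same kind. A finite tableau encodes a configuration: the inputs $e$ are independent forms, and an output $o$ is the form $\sum_eH[o,e]\,e$. Every configuration arises in this way from a choice of basis. The following facts are standard \cite{Oxley}.
\begin{itemize}
\item The connectivity of $(L,R)$ is $\rk H[L,R]$. Exchanging the two kinds gives the dual matroid.
\item Principal submatrices encode minors. Every minor is a principal submatrix after a change of basis.
\item A change of basis in a finite principal submatrix is a sequence of pivots. Applied to all of $H$, these pivots preserve the configuration encoded by each larger finite principal submatrix.
\end{itemize}

Call $H$ \emph{thin} if no finite principal submatrix has an $r$-thick reduct. Call $H$ \emph{solid} if $E$ is infinite and for every $w$ there is $\gamma$ such that each partition $(L,R)$ of $E$ with $\rk H[L,R]\le w$ has a side with at most $\gamma$ elements.

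The \emph{limit} of a sequence of tableaux $H_n$ is taken entrywise, in the ultraproduct of their fields along a free ultrafilter. The kinds of the elements, the ranks of finite submatrices and other first-order properties of finitely many entries are those that hold for most $n$, in the sense of the ultrafilter. Having an $r$-thick reduct in a given number of steps is such a property. So limits of thin tableaux are thin.

\begin{lem}\label{start}
If Proposition~\ref{structure} fails for $r$, then there is a thin solid tableau.
\end{lem}
\begin{proof}
For each $n$ take a configuration of branch-width greater than $n$ without an $r$-thick reduct. Choose successive minors $V_{n,n},V_{n,n-1},\dots,V_{n,2}$, with $V_{n,j}$ minor-minimal of branch-width greater than $j$. By successive changes of basis, they are nested principal submatrices of one tableau $H_n$. Label their elements by initial segments of $\mathbb N$.

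By (M3) the size of $V_{n,j}$ is bounded in terms of $j$. So the limit $H$ has, for every $j\ge2$, an initial segment that is minor-minimal of branch-width greater than $j$. These segments exhaust $\mathbb N$. Restricting a partition to them and using (M3) shows that $H$ is solid, with $\gamma=6^{w+1}$.
\end{proof}

We will often \emph{stabilize} a sequence of subspaces $U_1,U_2,\dots$ of a finite-dimensional space. This means passing to an infinite subsequence, with span $U$, such that any $\dim U$ of its terms span $U$. To do so, first choose an infinite subsequence whose span $U$ is minimal. Then each proper subspace of $U$ contains only finitely many terms. Now select terms one at a time, each contained in none of the proper subspaces spanned by earlier selections.

Given a set $P\subseteq E$ of $h<\infty$ elements and a map $c:E\to\F^P$, put
\[
 g(y):=H[P,y]\in\F^P,\qquad D[x,y]:=H[x,y]-c(x)\cdot g(y).
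\]
Draw an \emph{arc} $x\to y$ when $D[x,y]\ne0$. A \emph{root} of a set $B\subseteq E$ is an element of $B$ from which all of $B$ can be reached by directed paths inside $B$. A \emph{chain of order $h$} consists of $P$, $c$ and an infinite sequence of disjoint finite sets $B_1,B_2,\ldots\subseteq E\setminus P$, called \emph{beads}, such that:
\begin{itemize}
\item[(C1)] No non-trivial linear combination of the rows $P$ of $H$ vanishes on infinitely many beads.
\item[(C2)] Each element of $E$ has arcs into only finitely many beads.
\item[(C3)] Each bead has a root.
\end{itemize}
These conditions pass to subsequences. Thus, given a chain, we may assume that no arc leads from a bead to a later one, and that the values of $g$ on any $h$ beads span $\F^P$.

The vector $g(x)$ is supported on the elements of $P$ whose kind differs from that of $x$. By (C1) and (C2), $c(x)$ is supported on those of the same kind as $x$. So every arc joins an input and an output.

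\begin{lem}\label{split}
Let $\rk H[L,R]\le w$ for disjoint $L,R$. Consider a sequence of disjoint subsets of $L\cup R$, each with a root, and with no arc from one to a later one. Then at most $2(w+h)$ of them are \emph{split}, that is, meet both $L$ and $R$.
\end{lem}
\begin{proof}
Each split set contains an arc from $L$ to $R$ or from $R$ to $L$. Arcs from $L$ to $R$ in $t$ different sets give a non-singular triangular $t\times t$ submatrix of $D[L,R]$. Hence $t\le w+h$. The same holds in the other direction.
\end{proof}

\begin{lem}\label{complete}
Let $H$ be thin. Suppose that the beads $B_j$ have roots $x_j$, and that (C1) and (C2) hold for the sets $B_j\setminus\{x_j\}$. Then a subsequence of the $B_j$ forms a chain with some $P^+\supseteq P$. If one element has arcs to all $x_j$, then $P^+\ne P$.
\end{lem}
\begin{proof}
Suppose that a finite set $P^+\supseteq P$ satisfies (C1) along a subsequence, and let $t=|P^+\setminus P|$. We show that $t<r$.

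The $t$ rows of $D$ indexed by $P^+\setminus P$ are independent combinations of the rows $P^+$ of $H$. They vanish on $B_j\setminus\{x_j\}$ for large $j$. So by (C1), no non-trivial combination of them vanishes at infinitely many $x_j$. Hence any infinitely many of the columns $H[P^+,x_j]$ span a space of dimension at least $t$. Keep roots of one kind and stabilize these columns. This exhibits a minor $U_{t',2t'}$ with $t'\ge t$, for either kind, since this matroid is self-dual. For $t'\geq1$ it is round, so $t<r$.

We can therefore choose $P^+$ and the subsequence with $t$ maximal. Then, for each $x\in E$, every infinite set of beads has an infinite subset on which the row $x$ is a fixed combination of the rows $P^+$. A diagonal argument over $E$ yields a subsequence and a map $c^+$ satisfying (C2).

For non-root elements $y$ of late beads, $H[P^+,y]=\Lambda g(y)$, where $\Lambda$ has the rows $c(p)$, $p\in P^+$. Condition (C1) for these elements gives $\Lambda^\top c^+(x)=c(x)$ for all $x$. So the arcs into these elements are unchanged, and $x_j$ is still a root. Finally, if $P^+=P$ then $c^+=c$, and (C2) forbids an element with arcs to all $x_j$.
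\end{proof}

Applied to $P=\emptyset$ and singleton beads, the lemma shows that every infinite thin tableau has a chain.

\begin{lem}\label{grow}
If some thin solid tableau has a chain of order $h$, then some thin solid tableau has a chain of order greater than $h$.
\end{lem}
\begin{proof}
If no arc leaves $X\subseteq E$, then $\rk H[X,E\setminus X]\le h$. By solidity, $X$ has bounded size or is cofinite. Unions of such sets again have no leaving arc, so it is impossible that every element reaches only finitely many others. Thus some $e_0$ reaches all but finitely many elements.

Enumerate $E$ as follows. First list $e_0$ and the elements it does not reach. Then list the others, each after one of its in-neighbors. For these others, call the earliest in-neighbor the \emph{parent}. This defines a forest with finitely many trees. We count each element among its own descendants, and we fix one root in each bead.

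\emph{Case~1: some $v$ has infinitely many children with a bead root among their descendants.} Pass to the corresponding beads $B_j$ and children $x_j$. Let $B_j^+$ be the union of $B_j$ and the tree path from $x_j$ to the root of $B_j$. Then $x_j$ is a root of $B_j^+$.

All in-neighbors of the later vertices of this path are equal to $x_j$ or come after it. So each fixed element has arcs into only finitely many of the sets $B_j^+\setminus\{x_j\}$. Since $v\to x_j$, we have $x_j\notin B_j$ for large $j$. Along a subsequence the $B_j^+$ are disjoint and avoid $P$. Lemma~\ref{complete} now gives a chain of larger order.

\emph{Case~2: there is no such $v$.} Then the forest has a ray $q_1\to q_2\to\cdots$ in which every $q_i$ has infinitely many bead roots as descendants. We will change the basis along this ray.

\emph{Step~1: blocks.} Choose elements $t_1,t_2,\dots$ of the ray, starting with $t_1$ later than $P$. Given $t_j$, pick a bead that lies entirely after $t_j$, receives no arc from elements before $t_j$, and whose root descends from $t_j$. Take $t_{j+1}$ so late that its parent comes after this bead. Let the \emph{block} $T_j$ consist of the bead, the tree path from $t_j$ to its root, and the ray from $t_j$ to the parent of $t_{j+1}$. Let $F_j$ be the set of all elements before $t_{j+1}$.

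Then $t_j$ is a root of $T_j$, and there is an arc from $T_j$ to $t_{j+1}$. By the definition of parents, every arc from $F_j$ into a later block ends in $t_{j+1}$. Therefore
\begin{equation}\label{cut}
 \rk H[F_j,\;T_{j+1}\cup T_{j+2}\cup\cdots]\le h+1.
\end{equation}
Put $C_n:=P\cup T_1\cup\dots\cup T_{n+h+1}$. Every partition $(L,R)$ of $C_n$ has two properties.
\begin{itemize}
\item[(a)] If $\rk H[L,R]\le2h+2$, then at most $\nu:=6(3h+2)$ of the sets $T_j\cup T_{j+1}\subseteq C_n$ are split.
\item[(b)] If $P\cup T_1\subseteq L$ and $R$ contains $h+1$ blocks, then $\rk H[L,R]\ge h+1$.
\end{itemize}
For (a), apply Lemma~\ref{split} to each residue class of $j$ modulo $3$. For (b), let $T_i$ be the first block contained in $R$. A directed path from $t_1$ to $t_i$ through $T_1,\dots,T_{i-1}$ has an arc from some $x\in L$ to $R$. The row $D[x,R]$ is non-zero and lies in the row space of $H[L,R]$. It vanishes on $h$ later blocks in $R$, on which the rows $P$ are independent. This proves (b).

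\emph{Step~2: a new tableau.} By (b) and (M1), a change of basis inside $C_n$ turns $H$ into a tableau $H_n$ with a non-singular submatrix $H_n[P_-,P_+]$ of size $h+1$, where
\[
 P_-\subseteq P\cup T_1,\qquad P_+\subseteq T_{n+1}\cup\dots\cup T_{n+h+1}.
\]
Changes of basis preserve connectivities. So \eqref{cut} implies
\begin{equation}\label{beta}
 H_n[x,y]=H_n[x,P_+]\,H_n[P_-,P_+]^{-1}H_n[P_-,y]
\end{equation}
for $j\le n$, $x\in F_j$ and $y\in C_n\setminus F_j$. Rename the elements of $P_+$ by $h+1$ fixed new symbols. Let $H^*$ be the limit of the $H_n$, indexed by $E\cup P_+$. The set $P_-$ is the same for most $n$, and $H^*$ is thin.

To see that $H^*$ is solid, let $(L,R)$ be a partition with $\rk H^*[L,R]\le w$. Fix $j$, and put $L'=L\cap F_j$ and $R'=R\cap F_j$. For most $n$,
\[
 \rk H[L',R']\le\rk H[L',R'\cup(C_n\setminus F_j)]=\rk H_n[L',R'\cup(C_n\setminus F_j)]\le w+h+1.
\]
Hence $\rk H[L\cap E,R\cap E]\le w+h+1$, and solidity of $H$ applies.

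\emph{Step~3: new beads.} Let $\beta(x,y)$ be the right-hand side of \eqref{beta} for $H^*$. Write $x\Rightarrow y$ if $H^*[x,y]\ne\beta(x,y)$. Let $W$ be a union of finitely many consecutive blocks after $T_1$. Call $X\subseteq W$ \emph{closed} if no arc $\Rightarrow$ leads from $X$ to $W\setminus X$. For closed $X$ and most $n$, we claim that
\begin{equation}\label{closed}
 \rk H[X,C_n\setminus X]=\rk H_n[X,C_n\setminus X]\le\rk H^*[X,P_-\cup P_+]\le2h+2.
\end{equation}
Indeed, by \eqref{beta} and closedness, the columns $H_n[X,y]$ for $y$ in $W\setminus X$ or in later blocks are combinations of the columns $P_+$. By \eqref{beta} and symmetry, those for $y$ in $P$ or in earlier blocks are combinations of the columns $P_-$.

Let $W$ consist of $\nu+1$ stretches of $(\nu+1)(\nu+h)+1$ blocks each. Pick an element in each stretch and consider the closed set it reaches inside $W$. Suppose that each of these sets contains at most $h$ blocks. By (a) and \eqref{closed}, each then meets at most $\nu+h$ blocks. Their union is closed, meets each stretch, and misses a block in each stretch. So it splits $\nu+1$ of the sets $T_j\cup T_{j+1}$, contradicting (a).

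Thus $W$ contains a closed set $X$ that has a root for $\Rightarrow$ and contains $h+1$ blocks. By (b) and \eqref{closed}, $\rk H^*[P_-\cup P_+,X]\ge h+1$.

Take such sets $X_1,X_2,\dots$ in disjoint sets $W$, and stabilize the column spaces of the matrices $H^*[P_-\cup P_+,X_i]$. Their span $U$ has dimension at least $h+1$. Choose $P^*\subseteq P_-\cup P_+$ so that the coordinates in $P^*$ form a basis of the dual space of $U$. Then (C1) holds.

On the union of the $X_i$, the functions $\beta(x,\cdot)$ for $x\in E$ and $H^*[x,\cdot]$ for $x\in P_+$ are combinations of the rows $P^*$. Let their coefficients define $c^*(x)$. Then (C2) follows from \eqref{beta}. The arcs inside $X_i$ are the arcs $\Rightarrow$, which gives (C3). So $H^*$ has a chain of order $\dim U>h$.
\end{proof}

\begin{lem}\label{bound}
Every chain in a thin tableau has order less than $3r$.
\end{lem}
\begin{proof}
Suppose $h\ge3r$. Assume that no arc leads from a bead to a later one. Write $\F^P=\F^a\oplus\F^b$ according to the inputs and outputs in $P$. For inputs $e$ and outputs $o$ in the beads, put
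\[
 u_e:=c(e)-g(e),\qquad p_o:=g(o)+c(o).
\]
By the symmetry of $H$ and the supports of $c$ and $g$,
\begin{equation}\label{pair}
 p_o\cdot u_e=D[o,e]-D[e,o].
\end{equation}
Consider a finite principal submatrix consisting of $P$ and elements of beads. Let $y\in\F^a$ collect the inputs in $P$. Define the \emph{state}
\[
 s_j:=y+\sum_{i\le j}\sum_{e\in B_i}e\,c(e)+\sum_{i>j}\sum_{e\in B_i}e\,g(e),
\]
where $e$ runs over the inputs of the submatrix. As no arc leads to a later bead,
\begin{equation}\label{system}
 s_j=s_{j-1}+\sum_{e\in B_j}e\,u_e,\qquad
 o=p_o\cdot s_{j-1}+\sum_{e\in B_j}D[o,e]\,e\quad\text{for outputs }o\in B_j.
\end{equation}
Stabilize so that, on any $h$ beads, the $p_o$ span a fixed space $\Pi$ and the $u_e$ span a fixed space $U$. By (C1), $\Pi$ projects onto $\F^a$ and $U$ projects onto $\F^b$. We find an $r$-thick reduct in each of two cases.

\emph{Case~1: $\dim\Pi<r$.} Let $\Theta$ be the projection of $U\cap\Pi^\perp$ to $\F^b$. Then $\dim\Theta\ge b-\dim\Pi\ge h-2\dim\Pi>r$.

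A \emph{window} $W$ is a union of $12h$ consecutive beads. Let $N_W$ be the space of values of its inputs for which $\sum e\,u_e\in\Pi^\perp$. The map $\sigma:=\sum e\,g(e)$ sends $N_W$ onto $\Theta$, even if only the inputs of $h$ given beads may be non-zero. We regard each output $o\in W$ as the form $\sum_{e\in W}D[o,e]\,e$ on $N_W$. By \eqref{pair}, this agrees with \eqref{system} whenever the state entering $W$ lies in $\Pi^\perp$.

Let $\ell_1,\ell_2$ be non-zero linear forms on $\Theta$. We claim that contracting suitable elements of $W$ reduces $N_W$ to a line on which $\ell_1\sigma$ and $\ell_2\sigma$ are both non-zero. If these two forms lie in the same component of the configuration $W\cup\{\ell_1\sigma,\ell_2\sigma\}$, then they lie in a common cocircuit, and we contract its complement.

Otherwise there are a partition $(L,R)$ of $W$ and a decomposition $N_W=N_L\oplus N_R$ such that $L\cup\{\ell_1\sigma\}$ vanishes on $N_R$ and $R\cup\{\ell_2\sigma\}$ vanishes on $N_L$. A point of $N_W$ whose inputs in $L$ are zero then lies in $N_R$. So the part of $D$ between the outputs in $L$ and the inputs in $R$ has rank at most $\dim\Pi\le h$. The same holds with $L$ and $R$ exchanged, and thus $\rk H[L,R]\le4h$. By Lemma~\ref{split}, at most $10h$ beads are split. So one side, say $R$, contains $h$ beads. Then $\sigma(N_R)=\Theta$, contradicting $\ell_1\ne0$. This proves the claim.

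We now collect vectors $\theta_1,\theta_2,\ldots\in\Theta$. As long as those found lie in a union $\ker\ell_1\cup\ker\ell_2$, apply the claim to a new window, leaving $h$ beads after the previous one. Let the next $\theta_i$ be the value of $\sigma$ at a generator of the resulting line. Each step shrinks the space of quadratic forms vanishing at all $\theta_i$. So the process stops with a round configuration spanning $\Theta$.

In the submatrix on $P$ and the beads used, contract $P$. This imposes $y=0$ and $\sum e\,g(e)=0$, so $s_0=0$. Contract all elements of the $h$ beads after each window. By \eqref{system}, this restricts the inputs of each window $W$ precisely to $N_W$. Contract further down to the chosen lines, and keep one non-zero form per window. Up to scaling, we are left with the coordinates $\xi_i$ on the space defined by $\sum_i\xi_i\theta_i=0$. This minor is dual to $(\theta_i)$, so it is $r$-thick.

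\emph{Case~2: $\dim\Pi\ge r$.} We consider states and the vectors $u_e$ in $Y:=\F^P/\Pi^\perp$, and view the $p_o$ as forms on $Y$. For a finite set $J$ of beads, \eqref{system} makes their elements into forms in their inputs and a free initial state $s_0\in Y$. This configuration $K_J$ is a minor of $H$. Indeed, take the submatrix on $P$, the beads in $J$, and $b$ later inputs whose vectors $g(e)$ form a basis of $\F^b$. There $s_0$ is independent of the inputs in $J$, and we delete all elements outside $J$.

A \emph{gadget} $\Gamma$ is a reduct of some $K_J$ with two properties. First, the contractions leave $s_0$ free and make every input a linear function of $s_0$. Second, the final state is $G_\Gamma s_0$ with $G_\Gamma$ invertible. For example, contracting all inputs gives a gadget. The forms of $\Gamma$ are forms on $Y$. Let $\cL(\Gamma)$ be the span of their squares. A gadget $\Gamma$ followed by a gadget $\Gamma'$ on later beads is a gadget $\Gamma\Gamma'$, and
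\[
 \cL(\Gamma\Gamma')=\cL(\Gamma)+G_\Gamma^*\cL(\Gamma'),
\]
where the star denotes pull-back of quadratic forms.

\emph{Step~1: an invariant space.} After discarding finitely many beads, the maximum of $\dim\cL(\Gamma)$ is attained by arbitrarily late gadgets. Call gadgets attaining it \emph{maximal}. Fix a maximal $\Gamma_0$, define $\cL$ by $G_{\Gamma_0}^*\cL=\cL(\Gamma_0)$, and consider only beads after $\Gamma_0$ from now on. For any gadget $\Gamma$, looking at $\Gamma_0\Gamma$ shows that $\cL(\Gamma)\subseteq\cL$, with equality if $\Gamma$ is maximal. Appending a maximal gadget to $\Gamma$ then gives $G_\Gamma^*\cL=\cL$.

Let $\cH$ be the set of forms $q$ on $Y$ with $q^2\in\cL$. It contains all $p_o$. Place a bead $B$, with entering state $s$ and leaving state $s'$, between two maximal gadgets. This yields two rules.
\begin{itemize}
\item[(R1)] For $q\in\cH$, the forms $q(s)$ and $q(s')$ can be added.
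\item[(R2)] Suppose that a reduct leaves $s$ free, makes the inputs of $B$ linear functions of $s$, and has $s'=Gs$ with $G$ invertible. Then $G^*\cL=\cL$, and each of its forms is $q(s)$ for some $q\in\cH$.
\end{itemize}

We will show that the forms of a maximal gadget do not lie in two hyperplanes of $Y^*$. Such a gadget is then round of rank $\dim\Pi\ge r$, as required. Suppose instead that there are non-zero $z',z\in Y$ such that each of its forms vanishes at $z'$ or at $z$. Viewing quadratic forms as symmetric bilinear forms, put
\[
 Z:=\setcond{x\in Y}{\psi(x,z)=0\text{ for all }\psi\in\cL}.
\]
Then $z'\in Z$, and every $q\in\cH$ vanishes on $Z$ or at $z$. A map $G$ with $G^*\cL=\cL$ and $Gz=z$ sends $Z$ into $Z$. This gives a third rule.
\begin{itemize}
\item[(R3)] Suppose that exactly $s$ and one input $e$ remain free, and that $s'=Gs+e\,u$, where $G$ is invertible and fixes $z$ and every point of $Z$. Suppose that a form $q(s)+\delta e$ is present, where $\delta\ne0$ and $q\in\cH$ does not vanish on $Z$. Then $u\in Z$.
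\end{itemize}
Indeed, by (R1) and \eqref{line} we can add and contract $e-\tau q(s)$. Choose $\tau\ne0$ so that $s\mapsto Gs+\tau q(s)u$ is invertible. This map preserves $\cL$ by (R2), and it fixes $z$ because $q(z)=0$. So it preserves $Z$, and $u\in Z$.

\emph{Step~2: a path in a bead.} Choose $B$ so late that some of its $p_o$ is non-zero on $Z$ and some is non-zero at $z$. By (C3), there is an undirected path in $B$ between two such outputs. Take a shortest one,
\[
 o_0,\;e_1,\;o_1,\;\dots,\;e_t,\;o_t,
\]
and note that $t\ge1$. Write $p_i=p_{o_i}$, $u_j=u_{e_j}$ and $D_{ij}=D[o_i,e_j]$. By minimality, $p_1,\dots,p_t$ vanish on $Z$, and $p_0,\dots,p_{t-1}$ vanish at $z$. By minimality and \eqref{pair},
\begin{equation}\label{adj}
 (D_{ij},\,p_i(u_j))\ne(0,0)\quad\Longleftrightarrow\quad j\in\{i,i+1\}.
\end{equation}
Contract the inputs of $B$ that are not on the path. By \eqref{adj} and (R1), one of $o_0$ and $p_0(s')$ provides a form $\varphi=p_0(s)+\alpha e_1$ with $\alpha\ne0$.

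We prove $u_j\in Z$ by induction on $j$. For $j=1$, contract the other inputs and apply (R3) to $\varphi$. Let $2\le j\le t$, and suppose $u_1,\dots,u_{j-1}\in Z$. By \eqref{adj}, $D_{ii}\ne0$ for $1\le i<j$ and $D_{i,i+1}\ne0$ for $1\le i<j-1$. Contract $e_{j+1},\dots,e_t$ and the outputs
\[
 o_i=p_i(s)+D_{ii}e_i+D_{i,i+1}e_{i+1}\qquad(1\le i<j).
\]
Solving for $e_{j-1},\dots,e_1$ gives non-zero scalars $\mu_1,\dots,\mu_{j-1}$ with
\begin{equation}\label{elim}
 \varphi=q(s)+\mu_{j-1}D_{j-1,j}\,e_j,\qquad q=p_0+\sum_{i=1}^{j-1}\mu_ip_i,\qquad s'=Gs+e_j\,u.
\end{equation}
Here $u\in u_j+Z$, and $G-I$ is a combination of the maps $s\mapsto p_i(s)u_l$ with $1\le i,l<j$. Thus $(G-I)^2=0$, and $G$ fixes $z$ and every point of $Z$. Contracting $e_j$ as well would give the form $q(s)$, so $q\in\cH$ by (R2). On $Z$, the form $q$ agrees with $p_0$, so it does not vanish there.

If $D_{j-1,j}\ne0$, then (R3) gives $u\in Z$ and hence $u_j\in Z$. If $D_{j-1,j}=0$, then $q(u_j)=\mu_{j-1}p_{j-1}(u_j)\ne0$ by \eqref{adj}. In that case start again from $B$, contract all inputs except $e_j$, and apply (R3) to $q(s')=q(s)+q(u_j)e_j$. Again $u_j\in Z$, which completes the induction.

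Since all $u_j$ lie in $Z$, we can carry out the elimination \eqref{elim} with $j=t+1$ and $e_{t+1}=0$. We still have $(G-I)^2=0$, so (R2) gives $q=p_0+\sum_{i=1}^t\mu_ip_i\in\cH$. This form does not vanish on $Z$, and $q(z)=\mu_tp_t(z)\ne0$. This contradiction finishes Case~2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{structure}]
If the proposition fails for $r$, then Lemmas~\ref{start} and~\ref{complete} give a thin solid tableau with a chain. Repeated use of Lemma~\ref{grow} gives one with a chain of order at least $3r$, contradicting Lemma~\ref{bound}.
\end{proof}

\end{document}
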